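# The Price of a Fixed Order in Incremental Majorization-Minimization Algorithms, with Applications to EM and Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The incremental Expectation-Maximization (EM) algorithm of Neal and Hinton cycles through a dataset and updates the parameter after every observation. It was designed to be faster than batch EM, but the standard complexity guarantees replace its cyclic order by independent sampling. In this work, we determine the worst-case complexity of the cyclic algorithm within the class of Majorization-Minimization (MM) schemes with fixed quadratic curvature. Let $n$ be the number of observations and $\Delta$ the initial gap, and let $L$ and $M$ be the smoothness constants of the average and of a single term. In the high-accuracy regime, reaching a gradient of norm $\varepsilon$ takes $\Theta(\min\{n,M\}L^2\Delta/\varepsilon^2)$ passes, whereas the batch algorithm needs at most $2\Delta/\varepsilon^2$. A single problem attains the lower bound under all $n!$ orders, and it can be realized as EM in a latent Gaussian model. Incremental EM can therefore be slower than batch EM by a factor of order $n$ on a uniformly smooth log-likelihood, however the data are sorted or shuffled beforehand. We also prove that reshuffling at every pass removes the dependence on $n$. Uniform matrix bounds on the individual Hessians, which hold for softmax-gated mixtures of logistic experts, reduce it to $\log^2 n$ under every order.

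## 1 Introduction

### 1.1 The incremental EM algorithm

The EM algorithm [1] recomputes the conditional sufficient statistic of every observation before it changes the parameter. Neal and Hinton [2] proposed to store these statistics, refresh them one at a time in a fixed cyclic order, and update the parameter after each refresh. On a Gaussian mixture they observed about half as many passes as with batch EM. Further numerical studies confirmed the benefit [3, 4]. For general majorizers, the same construction is known as incremental MM or MISO [5], and it is closely related to Finito [6].

The theory has developed along two lines. For the cyclic order, convergence to stationary points is established in [7], and convergence under a Kurdyka–Łojasiewicz condition is studied in [8]. Non-asymptotic bounds for nonconvex likelihoods are available for batch EM [9] and for incremental variants that sample observations independently [10, 11]. To our knowledge, the worst-case complexity of the original cyclic algorithm has remained undetermined. In particular, it was not known whether a cyclic pass is always worth a constant fraction of a batch iteration.

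### 1.2 Visiting orders in incremental optimization

Results for convex terms suggest that it is. When every term is smooth and strongly convex, the cyclic recursion has a better worst-case bound than gradient descent [12]. A damped version is comparable to gradient descent for smooth convex terms [13].

The closest negative results concern coordinate descent. Powell [14] showed that it can cycle without approaching a stationary point. Sun and Ye [15] proved a polynomial gap between cyclic and randomized coordinate descent on a permutation-invariant quadratic, and reshuffling repairs that example [16]. When the step size is set by the global curvature, the loss on quadratics is only polylogarithmic [17], and logarithmic losses do occur for relaxation methods [18]. We show below that quadratics cannot produce a polynomial loss for incremental MM either, so a different mechanism is needed.

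### 1.3 Contributions and practical implications

We answer the question in the negative and identify the exact order of the loss. The table gives the number of passes needed to reach gradient norm $\varepsilon$, in mean square for the randomized schedules.

| Schedule | Passes | Reference |
|---|---|---|
| Batch | $O(\Delta/\varepsilon^2)$ | classical; see [9] |
| Sampling with replacement | $O(L\Delta/\varepsilon^2)$ | argument of [5, 10] |
| Fixed order, including the best one | $\Theta(\min\{n,M\}L^2\Delta/\varepsilon^2)$ | Theorems 1 and 2 |
| Reshuffling at every pass | $O(L^2\Delta/\varepsilon^2)$ | Theorem 3 |
| Any order, uniform Hessian bounds | $O(L^3\log^2(n)\,\Delta/\varepsilon^2)$ | Theorem 4 |

The main contribution is Theorem 2. Its objective records the order of the data in the iterate, and then steers the algorithm onto a slow orbit tailored to that order. Storing information about the data in the iterate is a device also used in generalization lower bounds for gradient methods [19].

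In practical terms, shuffling once does not protect incremental EM in the worst case, while shuffling at every pass does. For the models of Section 4.2, any order is safe up to logarithmic factors.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The Euclidean and operator norms are both denoted by $\|\cdot\|$, and $\|v\|_B^2=v^\top Bv$. The Loewner order is $\preceq$. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. For a function with locally Lipschitz gradient, Hessian inequalities are understood almost everywhere, which suffices to establish convexity and smoothness.

**Paper organization.** Section 2 describes the algorithm and its Lyapunov function. Section 3 states the complexity results, Section 4 applies them to latent variable models, and Section 5 concludes. Proofs are given in Appendices A and B.

## 2 The incremental MM algorithm

### 2.1 Optimization problem

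We minimize
$$F(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad \theta\in\mathbb R^d,$$
with continuously differentiable $f_i$, starting from a point $\theta_{\rm in}$. We impose the following conditions.

**P1 (Quadratic majorizers).** There are matrices $W_i\succeq0$ with $n^{-1}\sum_iW_i=I$ such that, for all $\theta$ and $\tau$,
$$f_i(\theta)\le f_i(\tau)+\langle\nabla f_i(\tau),\theta-\tau\rangle+\tfrac12\|\theta-\tau\|_{W_i}^2 .$$

The normalization of the average curvature amounts to a linear change of variables. The inequality says that $h_i(\theta):=\frac12\|\theta\|_{W_i}^2-f_i(\theta)$ is convex. With $H:=n^{-1}\sum_ih_i$, we have $F(\theta)=\frac12\|\theta\|^2-H(\theta)$.

**P2 (Smoothness).** The gradient $\nabla H$ is $L$-Lipschitz and each $\nabla h_i$ is $M$-Lipschitz, where $2\le L\le M\le\infty$ and $L$ is finite.

**P3 (Finite initial gap).** We have $F(\theta_{\rm in})-\inf F\le\Delta$.

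The choice $M=\infty$ means that only the average is assumed smooth.

### 2.2 Algorithm and Lyapunov function

**Algorithm 1 (Incremental MM).**

1. Set $s_i=\nabla h_i(\theta_{\rm in})$ for all $i$, and $\theta_0=n^{-1}\sum_is_i$.
2. For $t=0,1,\dots$, select $i_t\in[n]$, replace $s_{i_t}$ by $\nabla h_{i_t}(\theta_t)$, and set $\theta_{t+1}=n^{-1}\sum_is_i$.

Pass $k$ consists of the steps $kn,\dots,kn+n-1$. A *fixed order* is a bijection $\pi:\{0,\dots,n-1\}\to[n]$, used as $i_t=\pi(t\bmod n)$. *Reshuffling* draws an independent uniform bijection for every pass.

Let $\tau_i$ be the point at which the stored vector $s_i$ was computed. The error of the stored majorizer is
$$g_i(\theta):=h_i(\theta)-h_i(\tau_i)-\langle s_i,\theta-\tau_i\rangle\ge0 .$$
Let $Q_t:=F+n^{-1}\sum_ig_i$ be the surrogate held before step $t$. It is a quadratic with Hessian $I$ and minimizer $\theta_t$. Put $\Phi_t:=Q_t(\theta_t)$ and $\delta_t:=\theta_{t+1}-\theta_t$. The following is the free-energy argument of [2].

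**Proposition 1 (Lyapunov function).** Under P1 and P3, with the functions $g_i$ held before step $t$,
$$\delta_t=\frac1n\nabla g_{i_t}(\theta_t),\qquad \Phi_t-\Phi_{t+1}=\frac1n g_{i_t}(\theta_t)+\frac12\|\delta_t\|^2,\qquad \sum_{t\ge0}(\Phi_t-\Phi_{t+1})\le\Delta. \tag{1}$$

For comparison, the batch update $\theta\mapsto\nabla H(\theta)$ decreases $F$ by at least $\frac12\|\nabla F(\theta)\|^2$. Within $T$ passes it therefore visits a point with $\|\nabla F\|^2\le2\Delta/T$.

## 3 Convergence properties of the incremental MM algorithm

### 3.1 Exact complexity under a fixed order

**Theorem 1 (Upper bound).** Assume P1–P3. If every pass visits each index once, then for all $T\ge1$,
$$\frac1T\sum_{k=0}^{T-1}\|\nabla F(\theta_{kn})\|^2\le\frac{2\min\{n,M\}L^2\Delta}{T}.$$

The next result, proved in Appendix A.3, shows that every factor in this bound is necessary.

**Theorem 2 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, let $C\le L\le M\le\infty$ with $L$ finite, and let $\Delta,\varepsilon>0$. Put
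$$T=\big\lfloor c\min\{n,M\}L^2\Delta/\varepsilon^2\big\rfloor .$$

(a) If $\Delta\ge n^{27}\varepsilon^2$, there is a problem in dimension $n+4$ satisfying P1–P3 such that, **under every fixed order**, $\|\nabla F(\theta_t)\|\ge\varepsilon$ for all $0\le t\le nT$.

(b) If $\Delta\ge C\varepsilon^2$, then for any one prescribed order there is a problem in dimension $4$ satisfying P1–P3 for which the same conclusion holds under that order.

In both cases $W_i=I$, and each $f_i$ is bounded below and has a Lipschitz gradient.

Take $M=\infty$ and hold $L$ constant. By part (a), even the best fixed order can need a factor of order $n$ more passes than the batch algorithm. By part (b), a given order can need $\Omega(n)$ passes on a four-dimensional problem that the batch algorithm solves in $O(1)$ passes. We have not optimized the exponent $27$.

### 3.2 Random reshuffling

**Theorem 3 (Reshuffling).** Assume P1–P3, with $M=\infty$ allowed. Under reshuffling,
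$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla F(\theta_{kn})\|^2\le\frac{100L^2\Delta}{T}.$$

On the problem of Theorem 2(a), reshuffling thus beats every fixed order by a factor of order at least $\min\{n,M\}$.

### 3.3 Uniform Hessian bounds

Condition P2 controls the average of the Hessians at a common point. The next condition controls it when each Hessian is evaluated at its own point.

**P4 (Uniform Hessian bounds).** Each $\nabla h_i$ is Lipschitz, and there are constant matrices $B_i$ with $\nabla^2h_i\preceq B_i$ on $\mathbb R^d$ and $n^{-1}\sum_iB_i\preceq LI$.

**Theorem 4 (Logarithmic loss).** Assume P1, P3 and P4, and put $J=\lceil\log_2n\rceil$. If every pass visits each index once, then
$$\frac1T\sum_{k=0}^{T-1}\|\nabla F(\theta_{kn})\|^2\le\frac{4L(1+L^2J^2)\Delta}{T}.$$

For $C\le L\le n$, Theorem 2(b) with $M=L$ and $B_i=LI$ shows that this bound is sharp up to the factor $J^2$.

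## 4 Applications to latent variable models

### 4.1 Incremental EM for a latent Gaussian model

Let $X_1,\dots,X_n$ be independent latent variables with law $\mathcal N(\theta,\sigma^2I)$, where $\sigma$ is known. We observe binary variables $Y_i$ with known response functions $k_i(x)=\mathbb P(Y_i=1\mid X_i=x)$. Suppose that all observations equal one, and set
$$f_i(\theta)=-\sigma^2\log\mathbb P_\theta(Y_i=1),\qquad W_i=I. \tag{2}$$
Differentiation under the integral gives
$$\nabla h_i(\theta)=\mathbb E_\theta[X_i\mid Y_i=1],\qquad \nabla^2h_i(\theta)=\sigma^{-2}\operatorname{Cov}_\theta(X_i\mid Y_i=1). \tag{3}$$
Hence P1 holds, and Algorithm 1 with a fixed order is exactly the algorithm of Neal and Hinton.

**Theorem 5 (Lower bound for incremental EM).** Theorem 2 remains true, with different absolute constants and with $\Delta\ge8n^{27}\varepsilon^2$ in part (a), when the terms $f_i$ are required to have the form (2).

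### 4.2 Softmax-gated mixtures of logistic experts

Consider the classification model
$$p_\theta(y\mid x)=\sum_k\operatorname{softmax}_k(\Omega x)\,\operatorname{softmax}_y(\Upsilon_kx),$$
where $\theta$ stacks the rows of $\Omega$ and of all $\Upsilon_k$. Let $f_i=-\log p_\theta(y_i\mid x_i)$, and assume that the covariates $x_i$ span their space. Tran et al. [20] build Kronecker-structured majorizers for this model from Jensen's inequality and a quadratic softmax bound in the manner of Böhning [21]. We use a constant-curvature variant, with $W_i=\frac12I\otimes x_ix_i^\top$ and $\bar W=n^{-1}\sum_iW_i$.

**Corollary 1.** Run Algorithm 1 in the variable $\bar W^{1/2}\theta$. For any dataset, any numbers of experts and classes, and any order within each pass,
$$\min_{k<T}\|\nabla F(\theta_{kn})\|_{\bar W^{-1}}^2\le\frac{36\,(1+81\lceil\log_2n\rceil^2)\,F(\theta_{\rm in})}{T}.$$

### 4.3 Why do the usual analyses not reveal the slowdown?

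Quadratic terms satisfy P4 with $B_i=\nabla^2h_i$. By Theorem 4, neither a quadratic example nor a linearization at a fixed point can show a polynomial loss in $n$. An analysis that treats $M$ as a constant cannot show it either, by Theorem 1.

In our construction, each $h_i$ resembles a norm with a square unit ball, and each square has its own orientation. The iterate makes a quarter turn per pass and meets every term at a corner of its square. There the stored tangent plane is almost exact, although the refreshed plane has a very different slope. The iterate keeps moving while $\Phi_t$ barely decreases. The corners of different terms lie at different places, so the average remains smooth.

## 5 Conclusion and future investigation

We have determined the worst-case complexity of cyclic incremental MM with fixed quadratic curvature, and shown that incremental EM attains it. No fixed order avoids the loss, whereas reshuffling does.

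Several questions remain. Our hard problems are nonconvex and specially constructed, and we do not know whether a polynomial loss is possible when $F$ is convex. It would also be useful to lower the accuracy threshold in Theorem 2(a), to find the sharp dependence on $L$ under reshuffling, and to decide whether the logarithms in Theorem 4 are needed.

## Appendix A. Proofs of main results

We begin with an elementary lemma. For $S\subseteq[n]$, write $H_S=n^{-1}\sum_{i\in S}h_i$ and $G_S=n^{-1}\sum_{i\in S}g_i$.

**Lemma 1.** (i) A nonnegative function $g$ with $L$-Lipschitz gradient satisfies $\|\nabla g\|^2\le2Lg$. (ii) Under P1 and P2, the maps $\nabla H_S$, $\nabla G_S$ and $\theta\mapsto\theta-\nabla H_S(\theta)$ are $L$-Lipschitz.

*Proof.* For (i), use $0\le g(\theta-\nabla g(\theta)/L)\le g(\theta)-\|\nabla g(\theta)\|^2/(2L)$. For (ii), both $H_S$ and $\frac L2\|\cdot\|^2-H_S=(\frac L2\|\cdot\|^2-H)+H_{[n]\setminus S}$ are convex. Thus $\nabla H_S$ is Lipschitz and $0\preceq\nabla^2H_S\preceq LI$. Finally, $G_S-H_S$ is affine. ∎

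In the proofs of Theorems 1, 3 and 4 we study one pass and number its steps $0,\dots,n-1$. The functions $g_i$ are those held at the start of the pass, so that
$$\nabla G_{[n]}(\theta_0)=-\nabla F(\theta_0).$$
Each $g_i$ is unchanged until its index is visited, so (1) applies with these functions. We put $D=\Phi_0-\Phi_n$, and let $S_t=\{i_t,\dots,i_{n-1}\}$ be the set of indices not yet visited. By (1), it suffices to bound $\|\nabla F(\theta_0)\|^2$ by the stated multiple of $D$ and sum over passes.

### A.1 Proof of Proposition 1

The first identity follows from $\nabla g_i=\nabla h_i-s_i$. The refreshed error vanishes at $\theta_t$, so $Q_{t+1}(\theta_t)=\Phi_t-g_{i_t}(\theta_t)/n$. Since $Q_{t+1}$ has Hessian $I$ and minimizer $\theta_{t+1}$, we also have $Q_{t+1}(\theta_t)=\Phi_{t+1}+\frac12\|\delta_t\|^2$. Finally, $\Phi_0\le Q_0(\theta_{\rm in})=F(\theta_{\rm in})$ and $\Phi_t\ge\inf F$. ∎

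### A.2 Proof of Theorem 1

At the end of the pass, $\theta_n=n^{-1}\sum_t\nabla h_{i_t}(\theta_t)$. Summation by parts gives
$$
\begin{aligned}
\nabla F(\theta_0)&=\theta_0-\theta_n+\frac1n\sum_{t=0}^{n-1}\big[\nabla h_{i_t}(\theta_t)-\nabla h_{i_t}(\theta_0)\big]\\
&=\sum_{t=0}^{n-1}\big[\nabla H_{S_{t+1}}(\theta_{t+1})-\nabla H_{S_{t+1}}(\theta_t)-\delta_t\big].
\end{aligned}
$$
By Lemma 1(ii) and the Cauchy–Schwarz inequality, $\|\nabla F(\theta_0)\|^2\le nL^2\sum_t\|\delta_t\|^2$. By (1) and Lemma 1(i),
$$D\ge\tfrac12(1+n/M)\sum_t\|\delta_t\|^2 .$$
Hence $\|\nabla F(\theta_0)\|^2\le2\min\{n,M\}L^2D$. ∎

### A.3 Proof of Theorem 2

Throughout, $n$ exceeds a sufficiently large absolute constant. Fix real numbers $\Lambda\ge19$ and $m\in[1,n]$, and an integer $T\ge K:=\lceil3\log_2n\rceil$. We first prove part (a) at a fixed scale.

Write $\ell_i=-f_i$, so that $h_i=\frac12\|\cdot\|^2+\ell_i$. If all initial statistics are equal, and $u_{-n},\dots,u_{-1}$ denote their common value, Algorithm 1 with a fixed order reads
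$$\theta_t=\frac1n\sum_{j=1}^nu_{t-j},\qquad u_t=\theta_t+\nabla\ell_{i_t}(\theta_t). \tag{4}$$

The parameter is $\theta=(w,z,p,\zeta)\in\mathbb R^2\times\mathbb R\times\mathbb R^n\times\mathbb R$. The pair $(w,z)$ will follow a helix, the register $p$ will record the order, and $\zeta$ will serve as a clock.

**Step 1: the helix.** Put $e(x)=(\cos x,\sin x)$ and
$$\omega=\frac{\pi}{2n},\qquad \alpha=3\sqrt2\,n\sin\frac\omega2,\qquad v=\frac8{\sqrt m},\qquad \kappa=\frac{v(n+1)}{2n}.$$
In angles, $\pi$ denotes the usual constant. Note that $\alpha<10/3$ and $\alpha\to3\sqrt2\pi/4\approx3.332$. For $t\in\mathbb Z$, define
$$\bar w_t=3e(\omega t),\qquad \bar z_t=\frac{vt}{n},\qquad U_t=\alpha\,e\Big(\omega t+\frac\omega2+\frac\pi4\Big).$$
Summing a geometric series and an arithmetic series gives
$$\frac1n\sum_{j=1}^n\big(U_{t-j},\,\bar z_{t-j}+\kappa\big)=(\bar w_t,\bar z_t). \tag{5}$$

Let $q_s(w,z)=\langle U_s,w\rangle-\frac14(z-\bar z_s)^2$. For $0\le j<n$, define the smoothed maximum (see [22] for this type of smoothing)
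$$N_j(w,z)=\max_\lambda\Big\{\sum_s\lambda_sq_s(w,z)-\frac{\|\lambda\|^2}{2m}\Big\}-\frac{\|w\|^2}2,$$
where $\lambda$ ranges over finitely supported probability vectors on $j+n\mathbb Z$. The following three lemmas are proved in Appendix B.

**Lemma 2.** Each $N_j$ has a locally Lipschitz gradient, and the following hold.

(i) $N_j\le\alpha\|w\|-\frac12\|w\|^2$. In particular, $N_j>1$ implies $\frac14<\|w\|<7$.

(ii) $\nabla_wN_j+w$ is a convex combination of the vectors $U_s$, $|\partial_zN_j|=O(1)$, and $\nabla^2N_j\succeq-\operatorname{diag}(I_2,\frac12)$.

(iii) $\|\nabla^2N_j\|=O(m)$, and $n^{-1}\sum_j\|\nabla^2N_j\|=O(1)$ on $\{\|w\|\ge\frac14\}$.

(iv) If $t\equiv j\pmod n$, then $N_j(\bar w_t,\bar z_t)\ge2$ and $\nabla N_j(\bar w_t,\bar z_t)=(U_t-\bar w_t,0)$. Moreover, $\langle U_s,\bar w_t\rangle<8$ for all $s\equiv j\pmod n$.

Consider the sequence equal to $(0,\kappa)$ at times $s<0$ and to $(U_s,\bar z_s+\kappa)$ at times $s\ge0$. Let $(w_t,z_t)$ be its average over $t-n\le s<t$. By (5), $(w_t,z_t)=(\bar w_t,\bar z_t)$ for $t\ge n$. For $t<n$ we have $\|w_t\|\le\alpha$ and $0\le z_t\le2v$.

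**Step 2: the clock and the register.** For $V>0$, let $\zeta_t=V$ for $-n\le t<0$, and $\zeta_t=\frac1{2n}\sum_{j=1}^n\zeta_{t-j}$ for $t\ge0$.

**Lemma 3.** For $t\ge0$,
$$Ve^{-2-2t/n}\le\zeta_t\le\tfrac12\zeta_{t-n},\qquad \zeta_t-\zeta_{t+1}\ge\frac{\zeta_t}{2n}.$$

Choose $t_*=Kn$, $R=\Lambda n^3$ and $V=8nR\,e^{2K+2}$. Then $V\le\Lambda n^{13}$, and consecutive values among $\zeta_{-1},\zeta_0,\dots,\zeta_{t_*}$ differ by at least $4R$.

Let $\mathbf 1_i$ be the $i$th coordinate vector of $\mathbb R^n$. Set $r_{i,t}=150\Lambda(n+1)\,t\,\mathbf 1_i$ for $0\le t<n$, and $r_{i,t}=0$ for $t\ge n$. For an order $\pi$, define
$$p^\pi=300\Lambda\sum_{t=0}^{n-1}t\,\mathbf 1_{\pi(t)} .$$
Distinct orders give points at distance at least $300\Lambda$.

**Lemma 4.** Let $x_t=0$ for $t<0$. For $t\ge0$, let $p_t=n^{-1}\sum_{j=1}^nx_{t-j}$ and $x_t=p_t+r_{i_t,t}$, where $i_t=\pi(t\bmod n)$. Then $\|p_t\|\le300\Lambda n^{5/2}$ for all $t$, and $\|p_t-p^\pi\|\le\Lambda$ for $t\ge t_*$.

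**Step 3: the objective.** We use three ingredients.

*A tilt.* Let $Z=v(T+2)$. Define $\beta$ by $\beta(0)=0$ and
$$\beta'(z)=\min\{\kappa,(\kappa-(z-Z)/2)_+\}.$$
Then $\beta'=\kappa$ on $(-\infty,Z]$, $-\frac12\le\beta''\le0$, and $\sup\beta=\kappa Z+\kappa^2\le64(T+3)/m$.

*Launch terms.* Let $\chi:\mathbb R^{n+4}\to[0,1]$ be a smooth radial function with a fixed profile, equal to $1$ on the ball of radius $\frac12$ and to $0$ outside the unit ball. For $0\le t<t_*$, put
$$c_t=(0,0,0,\zeta_t),\qquad a_{i,t}=(U_t-w_t,\ \bar z_t-z_t,\ r_{i,t},\ 0),$$
$$b_{i,t}(\theta)=\chi\Big(\frac{\theta-c_t}R\Big)\langle a_{i,t},\theta-c_t\rangle .$$
Since $\|a_{i,t}\|=O(\Lambda n^2)$, we have $\|\nabla^2b_{i,t}\|=O(\|a_{i,t}\|/R)\le\frac12$ and $|b_{i,t}|=O(\Lambda^2n^5)$.

*Orbit terms.* Let $\varphi$ be a fixed smooth convex function with $\varphi=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[1,\infty)$. Define
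$$\mathbb K_\pi=\{\theta:\ \|w\|\le7,\ \|p-p^\pi\|\le\Lambda,\ \zeta\le\zeta_{t_*}\},\qquad P_\pi(\theta)=\frac{\operatorname{dist}(\theta,\mathbb K_\pi)^2}{20\Lambda},$$
$$\Gamma_{\pi,j}=\varphi(N_j-1-P_\pi)+\Lambda\sum_{k=0}^3\varphi\big(\langle U_{j+kn},w\rangle-8-P_\pi\big). \tag{6}$$

The problem is
$$\ell_i(\theta)=-\frac{\zeta^2}4+\beta(z)+\sum_{t=0}^{t_*-1}b_{i,t}(\theta)+\sum_\pi\Gamma_{\pi,\pi^{-1}(i)}(\theta),\qquad \theta_{\rm in}=(0,0,0,V). \tag{7}$$
The last sum runs over all orders, so the problem does not depend on the order used by the algorithm.

**Step 4: supports, convexity and smoothness.** Let $\rho=\operatorname{dist}(\theta,\mathbb K_\pi)$. Each argument of $\varphi$ in (6) is at most $4(7+\rho)-\rho^2/(20\Lambda)$, which is negative for $\rho\ge100\Lambda$. On the support of $\Gamma_{\pi,j}$ we therefore have
$$\rho\le100\Lambda,\qquad\|\nabla P_\pi\|\le10,\qquad 0\le\Gamma_{\pi,j}=O(\Lambda^2).$$
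The sets $\mathbb K_\pi$ are at least $298\Lambda$ apart, so orbit terms for different orders have disjoint supports. By the spacing of the clock, the balls of radius $R$ around the points $c_t$ are disjoint from each other and from these supports. All launch and orbit terms vanish near $\theta_{\rm in}$.

In the blocks $(w,z,p,\zeta)$, the first two terms of (7) have Hessian at least $-\operatorname{diag}(0,\frac12,0,\frac12)$. A launch term contributes at least $-\frac12I$. Since $\mathbb K_\pi$ is a product of convex sets,
$$0\preceq\nabla^2P_\pi\preceq\frac1{10\Lambda}\operatorname{diag}\big(1_{\{\|w\|>7\}}I_2,\,0,\,I_n,\,1\big).$$
Use $\nabla^2(\varphi\circ\Psi)=\varphi''(\Psi)\nabla\Psi\nabla\Psi^\top+\varphi'(\Psi)\nabla^2\Psi$, together with $0\le\varphi'\le1$, Lemma 2(i)–(ii), and $(1+4\Lambda)/(10\Lambda)\le\frac12$. This gives
$$\nabla^2\Gamma_{\pi,j}\succeq-1_{\{\|w\|<7\}}\operatorname{diag}\big(I_2,\tfrac12,0,0\big)-\tfrac12\operatorname{diag}\big(1_{\{\|w\|>7\}}I_2,0,I_n,1\big).$$
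In every case $\nabla^2\ell_i\succeq-I$. Thus $h_i$ is convex, and P1 holds with $W_i=I$.

Each argument of $\varphi$ in (6) has gradient $O(1)$ wherever it is positive. Consequently,
$$\nabla^2\Gamma_{\pi,j}\preceq\big(O(\Lambda)+1_{\{\|w\|>1/4\}}\|\nabla^2N_j\|\big)I .$$
At any point at most one order contributes, and $i\mapsto\pi^{-1}(i)$ is a bijection. Lemma 2(iii) therefore yields an absolute constant $C_0\ge1$ with
$$\nabla^2H\preceq C_0\Lambda I,\qquad\nabla^2h_i\preceq C_0(\Lambda+m)I. \tag{8}$$

Each $\ell_i$ is bounded above, and $F(\theta_{\rm in})=V^2/4$. The bounds on $V$, $\beta$, $b_{i,t}$ and $\Gamma_{\pi,j}$ give
$$F(\theta_{\rm in})-\inf F\le\Lambda^2n^{26}+64T/m. \tag{9}$$

**Step 5: the trajectory.** Fix any order $\pi$, and let $p_t,x_t$ be as in Lemma 4. We claim that, for $0\le t\le nT$,
$$\theta_t=(w_t,z_t,p_t,\zeta_t),\qquad u_t=(U_t,\ \bar z_t+\kappa,\ x_t,\ \zeta_t/2). \tag{10}$$
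All initial statistics equal $(0,\kappa,0,V/2)$. By (4) and Steps 1–2, the formula for $u_s$ at times $0\le s<t$ implies the formula for $\theta_t$. It remains to compute $u_t$. Note that $z_t\le Z$, so $\beta'(z_t)=\kappa$.

If $t<t_*$, then $\|\theta_t-c_t\|=O(\Lambda n^{5/2})<R/2$. Hence, for every $i$,
$$\nabla\ell_i(\theta_t)=(0,\kappa,0,-\zeta_t/2)+a_{i,t}, \tag{11}$$
and (10) follows.

If $t\ge t_*$, then $(w_t,z_t)=(\bar w_t,\bar z_t)$, and $\theta_t\in\mathbb K_\pi$ by Lemmas 3 and 4. Thus $P_\pi$ and $\nabla P_\pi$ vanish at $\theta_t$. The visited index uses $\Gamma_{\pi,j}$ with $j\equiv t\pmod n$. By Lemma 2(iv), the first term of (6) has $\varphi'=1$, and the other four vanish near $\theta_t$. Therefore
$$\nabla\ell_{i_t}(\theta_t)=(U_t-\bar w_t,\ \kappa,\ 0,\ -\zeta_t/2),$$
and (10) follows again.

**Step 6: the gradient along the trajectory.** For $t<t_*$, equation (11) gives $\partial_\zeta F(\theta_t)=\zeta_t/2\ge\Lambda$.

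For $t\ge t_*$, we have $-\nabla_wF(\theta_t)=n^{-1}\sum_j\nabla_w\Gamma_{\pi,j}(\theta_t)$. Take the inner product with $\bar w_t$. By Lemma 2(ii), the first term of (6) contributes at least $-3\alpha-9\ge-19$.

The remaining terms contribute
$$\frac\Lambda n\sum_{s=0}^{4n-1}\varphi'\big(\langle U_s,\bar w_t\rangle-8\big)\langle U_s,\bar w_t\rangle ,$$
and every summand is nonnegative. The $4n$ vectors $U_s$ are equally spaced on a circle, so at least $\lfloor n/2\rfloor$ of them make an angle of at most $\pi/8$ with $\bar w_t$. For these, $\langle U_s,\bar w_t\rangle\ge3\alpha\cos(\pi/8)\ge9$. The sum is thus at least $4\Lambda$. Since $\|\bar w_t\|=3$,
$$\|\nabla F(\theta_t)\|\ge(4\Lambda-19)/3\ge\Lambda .$$

**Step 7: scaling.** Choose
$$\Lambda=\frac L{2C_0},\qquad m=\min\Big\{n,\frac M{2C_0}\Big\},\qquad T=\Big\lfloor\frac{m\Lambda^2\Delta}{128\,\varepsilon^2}\Big\rfloor .$$
These values are admissible when $C$ is large, and (8) gives P2. Replace $f_i(\theta)$ by $(\varepsilon/\Lambda)^2f_i(\Lambda\theta/\varepsilon)$, and rescale $\theta_{\rm in}$ accordingly. Hessian bounds are unchanged, while iterates and gradients are multiplied by $\varepsilon/\Lambda$. By (9), the new gap is at most $n^{26}\varepsilon^2+\Delta/2\le\Delta$. This proves part (a).

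**Step 8: one prescribed order.** Delete the register $p$, and allow any $T\ge1$. For the index visited at position $j$, keep only the launch term with $t=j$ and one orbit term (6). In that term, replace $\mathbb K_\pi$ by
$$\mathbb K_j=\{\|w\|\le7,\ \zeta\le\zeta_{j+n}\}.$$
Now $\|a_{i,j}\|=O(1)$. Take $R=C_1\Lambda$ and $V=C_2\Lambda$, where $C_1$ is a large absolute constant and $C_2$ is large in terms of $C_1$.

By Lemma 3, $\zeta_j-\zeta_{j+n}\ge Ve^{-4}/2$ and $V-\zeta_j\ge V/2$. Hence the two terms of each index have disjoint supports, and both vanish near $\theta_{\rm in}$. Step 4 gives convexity and (8) as before, because Lemma 2(iii) does not involve the sets $\mathbb K_j$. Step 5 applies with the launch term at time $j$ and the orbit term at times $j+n,j+2n,\dots$.

All launch and orbit terms have gradient $O(\Lambda)$, with a constant independent of $C_2$. For $t<2n$ we thus get $\partial_\zeta F(\theta_t)\ge Ve^{-6}/2-O(\Lambda)\ge\Lambda$. For $t\ge2n$, the iterate lies in every $\mathbb K_j$, and Step 6 applies.

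The gap is now at most $O(\Lambda^2)+64T/m$. Step 7 then proves part (b). ∎

### A.4 Proof of Theorem 3

Condition on the state at the start of the pass. Write $\bar D=\mathbb ED$ and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$, and let $\mu_t=\nabla G_{S_t}(\theta_t)$.

Given the first $t$ steps, $i_t$ is uniform on $S_t$. Hence the conditional mean of $\delta_t$ is $\mu_t/(n-t)$, and that of $g_{i_t}(\theta_t)/n$ is $G_{S_t}(\theta_t)/(n-t)$. By (1) and Lemma 1,
$$\sum_{t<n}\frac{\|\mu_t\|_2^2}{n-t}\le2L\bar D,\qquad\sum_{t<n}\|\delta_t\|_2^2\le2\bar D .$$
Among the $\lceil n/L\rceil$ integers $0\le t<n/L$, there is therefore one with $\|\mu_t\|_2^2\le2L^2\bar D$. Fix this $t$, and note that $t\le n/2$.

Split $\theta_t-\theta_0$ into the sum of the conditional means and a martingale. The Cauchy–Schwarz inequality and the orthogonality of martingale increments give
$$\|\theta_t-\theta_0\|_2\le\sqrt{2L\bar D}\,\Big(\sum_{k<t}\frac1{n-k}\Big)^{1/2}+\sqrt{2\bar D}\le(2+\sqrt2)\sqrt{\bar D},$$
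since the sum is at most $2t/n\le2/L$.

The set $S_t$ is uniform among subsets of size $n-t$, so $\mathbb E\nabla G_{S_t}(\theta_0)=-(1-t/n)\nabla F(\theta_0)$. By Lemma 1(ii),
$$\tfrac12\|\nabla F(\theta_0)\|\le\|\mu_t\|_2+L\|\theta_t-\theta_0\|_2\le(2+2\sqrt2)L\sqrt{\bar D}\le5L\sqrt{\bar D}.$$
Squaring, taking expectations and summing over passes completes the proof. ∎

### A.5 Proof of Theorem 4

By P4, $0\le g_i(\theta-x)\le g_i(\theta)-\langle\nabla g_i(\theta),x\rangle+\frac12\|x\|_{B_i}^2$ for every $x$. Therefore
$$\langle\nabla g_i(\theta),x\rangle\le g_i(\theta)+\tfrac12\|x\|_{B_i}^2,\qquad g_i(\theta+x)\le2g_i(\theta)+\|x\|_{B_i}^2. \tag{12}$$

For a set $A$ of steps in the pass, put $\delta_A=\sum_{t\in A}\delta_t$ and $D_A=\sum_{t\in A}(\Phi_t-\Phi_{t+1})$. Summing the first inequality in (12) gives $\langle\delta_A,x\rangle\le D_A+\frac L2\|x\|^2$ for all $x$. Hence $\|\delta_A\|^2\le2LD_A$.

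We now use the dyadic decomposition of Rademacher and Menshov. Let $\mathcal D$ be the family of dyadic intervals contained in $\{0,\dots,n-1\}$ with lengths $1,2,\dots,2^{J-1}$. For $t<n$, the set $\{0,\dots,t-1\}$ is a disjoint union of at most $J$ of them. Each step belongs to at most $J$ of them. Thus
$$\frac1n\sum_{t<n}\|\theta_t-\theta_0\|_{B_{i_t}}^2\le J\sum_{A\in\mathcal D}\frac1n\sum_{i=1}^n\|\delta_A\|_{B_i}^2\le JL\sum_{A\in\mathcal D}\|\delta_A\|^2\le2L^2J^2D .$$
The second inequality in (12), applied with $\theta=\theta_t$ and $x=\theta_0-\theta_t$, now gives $G_{[n]}(\theta_0)\le2(1+L^2J^2)D$. Finally, $\|\nabla F(\theta_0)\|^2\le2L\,G_{[n]}(\theta_0)$ by Lemma 1(i). ∎

### A.6 Proof of Theorem 5

Take the problem of Theorem 2 for the parameters $(L/2,M/2,\Delta/2,2\varepsilon)$. Let $M'\ge1$ be a finite Lipschitz constant for all $\nabla h_i$. The conclusion involves finitely many orders and steps. It therefore persists, with $\varepsilon$ in place of $2\varepsilon$, under sufficiently small locally uniform perturbations of the gradients. We make two such perturbations.

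**Regularization.** Replace $f_i$ by $1-\eta$ times its convolution with the density of $\mathcal N(0,\eta^2I)$. The Hessians of the new $h_i$ are Lipschitz and lie between $\eta I$ and $M'I$. The bounds $L/2$ and $M/2$ are preserved, and each $f_i$ remains bounded below. Convolution changes $f_i$ by at most $M'd\eta^2/2$, and the gradients converge locally uniformly as $\eta\to0$. Fix $\eta$ so small that the gap is below $\Delta$ and all gradient norms along the trajectories exceed $\varepsilon$.

**Realization.** Let $h_i^*$ be the convex conjugate of the regularized $h_i$. Its Hessian is Lipschitz and lies between $I/M'$ and $I/\eta$. Since $h_i^*(x)\ge\frac12\|x\|^2+f_i(x)$, the function
$$k_i(x)=\exp\Big\{\sigma^{-2}\big(\tfrac12\|x\|^2-h_i^*(x)+\inf f_i\big)\Big\}$$
takes values in $(0,1]$, and is a valid response function.

Given $Y_i=1$, the variable $\xi=(X_i-\nabla h_i(\theta))/\sigma$ has density proportional to $e^{-\psi_\theta(\xi)}$, where
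$$\psi_\theta(\xi)=\sigma^{-2}\big[h_i^*(\nabla h_i(\theta)+\sigma\xi)-h_i^*(\nabla h_i(\theta))-\sigma\langle\theta,\xi\rangle\big].$$
The same substitution gives
$$-\sigma^2\log\mathbb P_\theta(Y_i=1)=f_i(\theta)-\inf f_i-\sigma^2\log\int(2\pi)^{-d/2}e^{-\psi_\theta(\xi)}\,d\xi .$$

By Taylor's theorem, $\|\xi\|^2/(2M')\le\psi_\theta(\xi)\le\|\xi\|^2/(2\eta)$. Moreover, $\psi_\theta(\xi)$ differs from $\frac12\xi^\top[\nabla^2h_i(\theta)]^{-1}\xi$ by at most a constant times $\sigma\|\xi\|^3$, with a constant independent of $\theta$.

Let $\sigma\to0$. By dominated convergence and (3), the function (2), its gradient and its Hessian converge to those of $f_i-\inf f_i$, uniformly on $\mathbb R^d$. For small $\sigma$, the latent model satisfies P1–P3 with parameters $(L,M,\Delta)$, and the lower bound holds. ∎

### A.7 Proof of Corollary 1

As a function of the vector of all logits, $f_i=-\log\sum_ke^{\lambda_k}$, where $\lambda_k$ is the sum of two log-softmax terms in disjoint groups of logits. Each such term has squared gradient norm at most $2$, so $\|\nabla\lambda_k\|^2\le4$. Böhning's bound [21] implies $\operatorname{diag}(q)-qq^\top\preceq\frac12I$ for every probability vector $q$, so $0\preceq-\nabla^2\lambda_k\preceq\frac12I$.

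With moments taken under the weights proportional to $e^{\lambda_k}$, the Hessian of $f_i$ in the logits is $\mathbb E[-\nabla^2\lambda_k]-\operatorname{Cov}(\nabla\lambda_k)$. It lies between $-4I$ and $\frac12I$. The Hessian in $\theta$ is its Kronecker product with $x_ix_i^\top$, and so $0\preceq\nabla^2h_i\preceq9W_i$.

After the change of variables, P1 and P4 hold with $L=9$. Since $F\ge0$, P3 holds with $\Delta=F(\theta_{\rm in})$. Theorem 4 gives the result. ∎

## Appendix B. Technical proofs

### B.1 Proof of Lemma 2

Part (i) follows from $q_s\le\alpha\|w\|$ and $\alpha<10/3$.

The maximizer is $\lambda_s=m(q_s-\nu)_+$, where $\nu$ normalizes the sum. Call $s$ *active* if $\lambda_s>0$. Since no weight exceeds one, an active index satisfies
$$q_s>\max_{s'\in j+n\mathbb Z}q_{s'}-1/m. \tag{13}$$
The sequence $U_s$ has period $4n$, and some $s'\equiv s\pmod{4n}$ has $|z-\bar z_{s'}|\le2v$. By (13), every active index satisfies $(z-\bar z_s)^2<4v^2+4/m\le9v^2$. There are therefore at most seven active indices, and locally only finitely many indices matter.

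The function $q_s+z^2/4$ is affine, with gradient $\gamma_s=(U_s,\bar z_s/2)$. Hence $N_j+\frac12\|w\|^2+\frac14z^2$ is convex, continuously differentiable and piecewise quadratic. Its gradient is $\sum_s\lambda_s\gamma_s$, and its Hessian is
$$m\sum_{s\text{ active}}(\gamma_s-\bar\gamma)(\gamma_s-\bar\gamma)^\top, \tag{14}$$
where $\bar\gamma$ is the unweighted mean over active indices. Since $v\le8$, this proves (ii) and the bound $O(m)$ in (iii).

If all active indices share the same vector $U_s$, then (14) is $O(mv^2)=O(1)$. Otherwise, (13) gives integers $0\le a<b\le3$ with
$$|\langle U_{j+an}-U_{j+bn},w\rangle|\le\frac1m+\frac{9v^2}4=\frac{145}m .$$
This difference of vectors has length at least $\sqrt2\alpha\ge4$. Its polar angle is $\omega j$ plus a constant independent of $j$. For fixed $w$ with $\|w\|\ge\frac14$, we obtain $|\cos(\omega j+x_{a,b})|\le145/m$, where $x_{a,b}$ does not depend on $j$. Only $O(n/m)$ indices $0\le j<n$ satisfy one of these six conditions. This proves the averaged bound in (iii).

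For (iv), observe that
$$\langle U_{t+kn},\bar w_t\rangle=3\alpha\cos\Big(\frac\pi4+\frac\omega2+\frac{k\pi}2\Big).$$
The largest value occurs at $k\equiv-1\pmod4$. It tends to $9\pi/4<8$, and it exceeds the value at $k=0$ by $\alpha^2/n\le12/m$. Every $k\ne0$ incurs a penalty $k^2v^2/4\ge16/m$ in $q_{t+kn}(\bar w_t,\bar z_t)$. By (13), $t$ is the only active index, which gives the gradient. Finally,
$$N_j(\bar w_t,\bar z_t)=3\alpha\cos\Big(\frac\pi4+\frac\omega2\Big)-\frac1{2m}-\frac92\ge2$$
for large $n$, because $9\pi/4>7$. ∎

### B.2 Proof of Lemma 3

We have $\zeta_0=V/2$. Suppose that the sequence is nonincreasing up to time $t\ge0$. Then $\zeta_t\le\zeta_{t-n}/2$, and
$$\zeta_t-\zeta_{t+1}=\frac{\zeta_{t-n}-\zeta_t}{2n}\ge\frac{\zeta_t}{2n}>0,$$
which continues the induction. The lower bound holds for $-n\le t<0$, and it propagates because $\frac1{2n}\sum_{j=1}^ne^{2j/n}\ge(e^2-1)/4>1$. ∎

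### B.3 Proof of Lemma 4

Each coordinate is zero until it receives its single increment, which lies in $[0,300\Lambda n^2]$. All its later values are averages of earlier ones. This proves the first bound.

Let $I_t=\sum_{j=1}^n(n+1-j)x_{t-j}$. Then $I_0=0$ and $I_{t+1}-I_t=n(x_t-p_t)=nr_{i_t,t}$. Thus $p^\pi=2I_t/(n(n+1))$ for $t\ge n$. Both $p^\pi$ and $p_t$ are therefore convex combinations of the window $x_{t-n},\dots,x_{t-1}$.

For $0\le k<n$, the vector $x_{n+k}$ is a convex combination of $x_0,\dots,x_{n-1}$. If $j\ge k$, the weight of $x_j$ is at least $1/n$. If $j<k$, it is at least $(j+1)/n^2$, through the terms $x_n,\dots,x_{n+j}$. All these combinations thus share the weights $(j+1)/n^2$, whose sum is at least $\frac12$.

It follows that the range of each coordinate over the window is at least halved by every pass after the first, and it never increases within those passes. For $t\ge Kn$,
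$$\|p_t-p^\pi\|\le\sqrt n\cdot300\Lambda n^2\cdot2^{1-K}\le\frac{600\Lambda}{\sqrt n}\le\Lambda .\qquad∎$$

## References

1. A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B*, 1977.
2. R. M. Neal and G. E. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.
3. B. Thiesson, C. Meek and D. Heckerman. Accelerating EM for large databases. *Machine Learning*, 2001.
4. S. K. Ng and G. J. McLachlan. On the choice of the number of blocks with the incremental EM algorithm for the fitting of normal mixtures. *Statistics and Computing*, 2003.
5. J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015.
6. A. Defazio, T. Caetano and J. Domke. Finito: a faster, permutable incremental gradient method for big data problems. *ICML*, 2014.
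7. A. Gunawardana and W. Byrne. Convergence theorems for generalized alternating minimization procedures. *JMLR*, 2005.
8. P. Latafat, A. Themelis and P. Patrinos. Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. *Math. Program.*, 2022.
9. F. Kunstner, R. Kumar and M. Schmidt. Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*, 2021.
10. B. Karimi, H.-T. Wai, E. Moulines and M. Lavielle. On the global convergence of (fast) incremental expectation maximization methods. *NeurIPS*, 2019.
11. G. Fort, P. Gach and E. Moulines. Fast incremental expectation maximization for finite-sum optimization: nonasymptotic convergence. *Statistics and Computing*, 2021.
12. A. Mokhtari, M. Gürbüzbalaban and A. Ribeiro. Surpassing gradient descent provably: a cyclic incremental method with linear convergence rate. *SIAM J. Optim.*, 2018.
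13. X. Huang, K. Yuan, X. Mao and W. Yin. An improved analysis and rates for variance reduction under without-replacement sampling orders. *NeurIPS*, 2021.
14. M. J. D. Powell. On search directions for minimization algorithms. *Math. Program.*, 1973.
15. R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021.
16. C.-P. Lee and S. J. Wright. Random permutations fix a worst case for cyclic coordinate descent. *IMA J. Numer. Anal.*, 2019.
17. R. Sun and M. Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. *NeurIPS*, 2015.
18. P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 1994.
19. M. Schliserman, U. Sherman and T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. Preprint, 2024.
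20. T. Tran, T. Nguyen, G. Fort, T. Doan, H. D. Nguyen, B. T. Nguyen, F. Forbes and C. Drovandi. Revisiting incremental stochastic majorization-minimization algorithms with applications to mixture of experts. arXiv:2601.19811, 2026.
21. D. Böhning. Multinomial logistic regression algorithm. *Ann. Inst. Statist. Math.*, 1992.
22. Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
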